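# Battery-Driven Sensor Collaboration Can Beat the Offline Optimum in Tracking a Slowly Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Liu, Sharma and Varshney found the best fixed collaboration matrix for tracking a Gauss–Markov parameter with energy harvesting sensors, and matched its error with an online policy. We ask whether an online policy can do better. We work with Gaussian noises and i.i.d. harvests, in the limit of a slowly varying parameter. If the energy cost of every active sensor depends on the parameter, then making the power gain proportional to the charge of one battery gives a strictly smaller error than the offline optimum. The fusion center needs no side information. For non-fading gains, we also find the exact optimal error over all estimators and all policies that have bounded weights, rarely run out of energy, and react to the data slowly compared with the tracking filter. It takes one value for batteries that are small relative to the correlation time, and another for batteries that are large. Its ratio to the offline optimum is at least an explicit constant, approximately 0.74 in the first case and 0.69 in the second. Both constants are sharp.

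## I. Introduction

Analog forwarding over a coherent multiple access channel (MAC) lets inexpensive sensors report to a fusion center (FC) without coding. Accuracy improves when neighboring sensors first combine their measurements, an operation known as collaboration [2]. In [3], [4], the amplification factors of non-collaborating sensors were optimized for Kalman tracking of a Gauss–Markov parameter.

When sensors harvest their energy, the usual benchmark is a system with an average power constraint. Large batteries attain it for throughput [5] and for capacity [6]. In [7], a policy that spends a fixed fraction of the battery was shown to come within a constant of it. In [8], the most balanced allocation was shown to be optimal for estimating several classes of correlated sources. In [3], [4], [8], a transmission is charged its *expected* energy.

Zhang, Liu, Sharma and Varshney [1] combined collaboration, tracking and harvesting. They optimized a fixed matrix offline and constructed an online policy with the same long-run error. Their batteries, however, are charged the *realized* energy. This cost is low when the parameter is near zero, and the parameter is correlated in time. A full battery therefore indicates that transmission is currently cheap. We ask whether the offline optimum still limits online policies, and if not, what does.

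Adapting a gain to the signal level is an old idea, used in syllabic compandors [9]. So is letting the receiver reproduce the adaptation from what it receives [10]. Data-dependent scheduling of packets by a harvesting sensor was studied in [11], and encoders with fast memory can outperform scalar amplification [12]. Here we keep the linear architecture of [1] and only let its weights adapt slowly. To our knowledge, the offline optimum was the best error known for this problem. For a slowly varying parameter, our contributions are as follows.

- We give a policy that depends only on the present charge of one battery. Under a mild nondegeneracy condition, it strictly beats the offline optimum, also with fading and collaboration noise (Theorem 1).
- For non-fading gains, we determine the optimal error of slow policies with small and with large batteries (Theorems 2 and 3). Policies that depend only on the harvests cannot beat the offline optimum.
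- For non-fading gains, we find the largest improvement that slow policies can give in any network (Theorem 4).

Section II states the problem. Section III extends the offline problem to a frozen parameter value. Section IV presents the online results, and Section V compares them with the offline optimum. Section VI evaluates the constants, and Section VII concludes. Proofs are in the appendices.

## II. Problem Statement

### A. Collaboration model

We use the model of [1] with the parameter scaled to unit variance:

$$\theta_k=\alpha\theta_{k-1}+\sigma\tau_k,\qquad \alpha=\sqrt{1-\sigma^2}.$$

Here $\theta_0,\tau_1,\tau_2,\dots$ are independent standard Gaussians. Throughout, $Z$ is also a standard Gaussian. There are $N$ sensors, of which the first $M$ transmit to the FC:

$$\mathbf x_k=\mathbf h_k\theta_k+\boldsymbol\epsilon_k,\qquad \mathbf z_k=\mathbf W_k\mathbf x_k+\boldsymbol\kappa_k,\qquad y_k=\mathbf g_k^T\mathbf z_k+\varsigma_k .$$

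All collaboration matrices lie in the space of $M\times N$ matrices supported on a given topology.

The noises are centered Gaussian, with covariances $\boldsymbol\Sigma_\epsilon\succ0$, $\sigma_\kappa^2\mathbf I\succeq 0$ and $\sigma_\varsigma^2>0$. The gains have means $\mathbf h,\mathbf g$ and second-moment matrices $\boldsymbol\Lambda_h,\boldsymbol\Lambda_g$. We call them *non-fading* if they are deterministic. The harvest vector is $\mathbf H_k\ge0$. These six sequences are i.i.d. in time, are independent of each other and of the parameter, and have finite moments of all orders.

Given $\theta_k^2=m$, a matrix $\mathbf W$ produces an output with mean $c(\mathbf W)\theta_k$ and variance $q(\mathbf W,m)+\nu$, where

$$c(\mathbf W)=\mathbf g^T\mathbf W\mathbf h,\qquad \nu=\sigma_\kappa^2\operatorname{tr}\boldsymbol\Lambda_g+\sigma_\varsigma^2,$$

$$q(\mathbf W,m)=\operatorname{tr}\big(\mathbf W(\boldsymbol\Sigma_\epsilon+m\boldsymbol\Lambda_h)\mathbf W^T\boldsymbol\Lambda_g\big)-m\,c(\mathbf W)^2 .$$

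We assume that $c$ is not identically zero. The signal-to-noise ratio is

$$J(\mathbf W,m)=\frac{c(\mathbf W)^2}{q(\mathbf W,m)+\nu}.$$

For non-fading gains, $q$ and $J$ do not depend on $m$.

### B. Transmission cost and energy flow

The cost and the stored energy of sensor $i$ satisfy

$$T_{k,i}=x_{k,i}^2\sum_{l\ne i}W_k(l,i)^2+z_{k,i}^2\,1_{\{i\le M\}},$$

$$S_{k+1,i}=\min\{C_i,\ (S_{k,i}-T_{k,i}-R_{k,i})^++H_{k,i}\}.\tag{1}$$

Here $C_i\le\infty$ is the capacity, $R_{k,i}\ge0$ is energy discarded on purpose, and the initial charge is a finite constant. Unless stated otherwise, our policies discard nothing.

Slot $k$ is an *outage* if $T_{k,i}>S_{k,i}$ for some $i$. As in [1], transmissions are then scaled down or dropped so that every sensor can pay. The real-time constraints are thus always met. In (1), $T_{k,i}$ is the cost before this reduction.

Given $\theta_k^2=m$, the mean of $H_{k,i}-T_{k,i}$ is $\mu_i-t_i(\mathbf W,m)$. The net budget $\mu_i=\mathbb EH_{k,i}-\sigma_\kappa^21_{\{i\le M\}}$ is assumed positive, and

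$$t_i(\mathbf W,m)=m\,a_i(\mathbf W)+b_i(\mathbf W),$$

$$a_i(\mathbf W)=[\boldsymbol\Lambda_h]_{ii}\sum_{l\neq i}W(l,i)^2+[\mathbf W\boldsymbol\Lambda_h\mathbf W^T]_{ii}1_{\{i\le M\}}.$$

The form $b_i$ is defined in the same way with $\boldsymbol\Sigma_\epsilon$ in place of $\boldsymbol\Lambda_h$. We write $\mathbf t$ and $\boldsymbol\mu$ for the corresponding vectors.

### C. Problem formulation

Let $\langle f_k\rangle=\limsup_n n^{-1}\sum_{k\le n}f_k$. The objective is

$$\mathcal E=\big\langle\mathbb E(\hat\theta_k-\theta_k)^2\big\rangle ,$$

where $\hat\theta_k$ is any function of $y_1,\dots,y_k$. The FC is told neither the matrices nor the battery levels.

An online policy chooses $\mathbf W_k$ from the measurements, costs and harvests of earlier slots, without feedback from the FC. As in [1], agreeing on the matrix costs the sensors no energy.

We let $\sigma\to0$ with the network fixed. Policies and capacities may depend on $\sigma$. The parameter then decorrelates over about $\sigma^{-2}$ slots, a tracking filter remembers about $\sigma^{-1}$ slots, and its error is of order $\sigma$.

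Let $\mathcal F_k$ be generated by all variables up to slot $k$, and let $\mathcal F_k^+$ also contain all future harvests. A policy is **slow** if the following hold as $\sigma\to0$.

- **(S1)** $\|\mathbf W_k\|$ is bounded uniformly in $k$ and $\sigma$.
- **(S2)** $\langle\mathbb P(\text{slot }k\text{ is an outage})\rangle=o(\sigma)$.
- **(S3)** For each integer $K$ there are $\mathcal F_k^+$-measurable matrices $\bar{\mathbf W}_{k,j}$, called the plan, such that
$$\Big\langle\mathbb E\min\Big\{1,\sum_{j=1}^{K\lceil1/\sigma\rceil}\|\mathbf W_{k+j}-\bar{\mathbf W}_{k,j}\|^2\Big\}\Big\rangle\to0 .$$

**Remark 1.** The policy of [1] is slow. Condition (S3) holds for every policy that depends only on time and harvests, however fast it varies. It also holds if the matrix is revised once per block of length much larger than $1/\sigma$. It excludes using $\mathbf W_k$ as a fast encoder of the data.

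## III. Offline Optimization at a Frozen Parameter Value

For $m\ge0$ and an energy vector $\mathbf e\ge0$, define

$$J^*(m,\mathbf e)=\max\{J(\mathbf W,m):\mathbf t(\mathbf W,m)\le\mathbf e\},\qquad V(m,\mathbf e)=J^*(m,\mathbf e)^{-1/2}.$$

This is the offline problem of [1], with the stationary variance replaced by $m$.

**Proposition 1.** *The maximum is attained, and $J\le J_{\max}:=\mathbf h^T\boldsymbol\Sigma_\epsilon^{-1}\mathbf h$. The function $J^*$ is upper semicontinuous, nonincreasing in $m$, and nondecreasing and concave in $\mathbf e$. Hence $V$ is convex in $\mathbf e$. For fixed $\delta>0$, $V(m,\delta\boldsymbol\mu)=O(\sqrt{1+m})$.*

**Proof:** See Appendix A. ∎

Three constants will describe the performance:

$$D_{\rm off}=V(1,\boldsymbol\mu),\qquad D_{\rm loc}=\mathbb E\,V(Z^2,\boldsymbol\mu),$$

$$D_{\rm avg}=\inf\big\{\mathbb E\,V(Z^2,\mathbf e(Z^2)):\ \mathbf e(\cdot)\ge0,\ \mathbb E\,\mathbf e(Z^2)\le\boldsymbol\mu\big\}.$$

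With a fixed matrix, the filter of [1] has a steady-state error $P$ that satisfies $1/P=1/(\alpha^2P+\sigma^2)+J(\mathbf W,1)$. Thus $P/\sigma\to J(\mathbf W,1)^{-1/2}$, and the offline optimum is $(1+o(1))\sigma D_{\rm off}$. Let $\mathbf W^*$ attain $J^*(1,\boldsymbol\mu)$.

In $D_{\rm loc}$ the budget is met at every parameter value. In $D_{\rm avg}$ energy may be moved between parameter values.

## IV. Online Sensor Collaboration Beyond the Offline Solution

### A. A policy driven by one battery

Fix $\mathbf W^\circ$ with $c(\mathbf W^\circ)\ne0$. Call sensor $i$ *active* if $t_i(\mathbf W^\circ,1)>0$. For such a sensor, $r_i=a_i(\mathbf W^\circ)/t_i(\mathbf W^\circ,1)<1$ is the share of its cost that is due to the parameter.

Let $p$ be an active sensor with the smallest share. Write $r=r_p$, $a=a_p(\mathbf W^\circ)$ and $b=b_p(\mathbf W^\circ)$. The *proportional policy* with scale $B$ is

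$$\mathbf W_k=\sqrt{S_{k,p}/B}\;\mathbf W^\circ,\qquad C_p=\frac{2B}{1-r},\qquad R_{k,p}=\mu_p-a-b.\tag{2}$$

It is the analogue for realized costs of the fixed fraction policy of [7]. A larger battery can imitate $C_p$ by ignoring its excess charge.

The FC undoes the unknown gain by running a virtual copy of the battery.

> **Algorithm 1: Tracking with a virtual battery.** Set $\hat u_1=1$ and $\hat\theta_0=Y_0=0$. In slot $k$, let $Y_k=y_k/c(\mathbf W^\circ)$.
>
> 1. Clip $\hat u_k$ to $[\sigma,\,2/(1-r)]$ and call the result $v_k$. Put $\hat m_k=(1/v_k-1+r)^+/r$ and $\gamma_k=\sigma J(\sqrt{v_k}\mathbf W^\circ,\hat m_k)^{1/2}$.
> 2. Set $\hat\theta_k=(1-\gamma_k)\hat\theta_{k-1}+\gamma_kY_k/\sqrt{v_k}$.
> 3. Set $\hat u_{k+1}=\hat u_k+(a+b-b\hat u_k-aY_kY_{k-1})/B$.

**Theorem 1.** *Suppose that $r>0$ and $t_i(\mathbf W^\circ,1)\le\mu_i$ for all $i$, strictly for $i\ne p$. Let $B=\sigma^{-\beta}$ with $1<\beta<2$, and let $C_i\ge\sigma^{-2-\chi}$ for $i\neq p$ and some $\chi>0$. Then policy (2) is slow, and Algorithm 1 achieves*

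$$\limsup_{\sigma\to0}\frac{\mathcal E}{\sigma}\le\frac{\mathbb E\sqrt{q(\mathbf W^\circ,Z^2)+\nu(1-r+rZ^2)}}{|c(\mathbf W^\circ)|}<J(\mathbf W^\circ,1)^{-1/2}.\tag{3}$$

*In particular, suppose $r>0$ for $\mathbf W^*$. Then $\mathbf W^\circ=(1-\eta)\mathbf W^*$ gives $\limsup\mathcal E/\sigma<D_{\rm off}$ for small $\eta>0$, and $D_{\rm avg}<D_{\rm off}$.*

**Proof:** See Appendix C. ∎

The condition $r>0$ holds whenever $\boldsymbol\Lambda_h\succ0$, as in the Rayleigh example of [1]. It also holds if $\mathbf h$ is positive and $\mathbf W^\circ$ is nonnegative entrywise.

**Remark 2.** When expected energy is charged, the power gain $u$ relative to $\mathbf W^\circ$ must have mean at most one. The error is convex in $u$, so fluctuations hurt. Under (2), the battery settles where spending equals income, so $1/u\approx1-r+r\theta_k^2$. Now it is $1/u$ that has mean one. The error is concave in $1/u$, so fluctuations help.

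### B. The optimal error

**Theorem 2.** *Assume non-fading gains. For every slow policy and every estimator, $\liminf_{\sigma\to0}\mathcal E/\sigma$ is at least*

1. *$D_{\rm avg}$, for arbitrary capacities;*
2. *$D_{\rm loc}$, if $C_i=o(\sigma^{-2})$ for all $i$;*
3. *$D_{\rm off}$, if $\mathbf W_k$ depends only on time and harvests.*

**Proof:** See Appendix D. ∎

**Theorem 3.** *Let $\chi,\delta>0$, and allow fading. There are a slow policy and an estimator for which $\limsup_{\sigma\to0}\mathcal E/\sigma$ is at most*

1. *$D_{\rm avg}+\delta$, if $C_i\ge\sigma^{-2-\chi}$ for all $i$;*
2. *$D_{\rm loc}+\delta$, if $C_i\ge\sigma^{-\chi}$ for all $i$.*

**Proof:** See Appendix E. ∎

For non-fading gains, the two theorems determine the optimum over slow policies and all estimators:

$$\inf\ \limsup_{\sigma\to0}\frac{\mathcal E}{\sigma}=\begin{cases}D_{\rm loc},&\sigma^{-\chi}\le C_i=o(\sigma^{-2})\ \text{ for all } i,\\[2pt] D_{\rm avg},&\sigma^{-2-\chi}\le C_i\le\infty\ \text{ for all } i.\end{cases}$$

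The second case includes the infinite batteries of [1].

**Remark 3.** For one non-fading sensor and $\mathbf W^\circ=\mathbf W^*$, the middle expression in (3) equals $D_{\rm loc}$. Policy (2) is then optimal among slow policies with capacity $o(\sigma^{-2})$. With this small battery, it outperforms every fixed gain with an infinite one that meets the average budget.

## V. Comparison With the Offline Optimum

We now bound the improvement over all network sizes, topologies, noise covariances and budgets. For $0\le s\le1$, let $\psi_s(m)=m/(s+(1-s)m)$, and define

$$\rho_{\rm loc}=\min_s\mathbb E\big[\psi_s(Z^2)^{1/2}\big],\qquad \rho_{\rm avg}=\min_s\Big(\mathbb E\big[\psi_s(Z^2)^{1/3}\big]\Big)^{3/2}.$$

**Theorem 4.** *Every network with non-fading gains satisfies*

$$D_{\rm loc}\ge\rho_{\rm loc}D_{\rm off},\qquad D_{\rm avg}\ge\rho_{\rm avg}D_{\rm off}.$$

*Neither constant can be increased, even for networks of two sensors.*

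**Proof:** See Appendix F. ∎

## VI. Numerical Values

Consider one sensor with unit gains, and let its measurement noise vanish. Then $V(m,e)\to\sqrt{\nu m/e}$, so $D_{\rm loc}/D_{\rm off}\to\mathbb E|Z|$. By Hölder's inequality the best allocation is $e\propto m^{1/3}$, which gives $D_{\rm avg}/D_{\rm off}\to(\mathbb E|Z|^{2/3})^{3/2}$. To match these two errors, a fixed gain would need about 1.57 and 1.94 times as much harvested energy.

For general networks, put $x^2=s/(1-s)$. Then

$$\mathbb E\big[\psi_s(Z^2)^{1/2}\big]=2\sqrt{1+x^2}\,e^{x^2/2}\,\mathbb P(Z>x),$$

which is smallest near $s=0.57$. Quadrature places the minimizer for $\rho_{\rm avg}$ near $s=2/3$. The decimals below are approximations and are not used in the proofs.

| Non-fading network | $D_{\rm loc}/D_{\rm off}$ | $D_{\rm avg}/D_{\rm off}$ |
|---|---|---|
| One sensor, vanishing measurement noise | $\sqrt{2/\pi}\approx0.80$ | $\approx0.72$ |
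| Infimum over all networks | $\approx0.74$ | $\approx0.69$ |

## VII. Conclusion

When sensors pay for the energy they actually radiate, the offline optimum need not bound the online error. For a slowly varying parameter, one battery and a virtual copy of it at the FC suffice to improve on it. For non-fading gains, we found the exact optimum over slow policies in two battery regimes, and the largest possible improvement.

Our results are asymptotic and do not say how small $\sigma$ must be. We have not determined the optimum for capacities of order $\sigma^{-2}$. Under fading we proved only achievability. There the output variance also carries information about the parameter, so the optimal constants may be smaller.

## Appendix A: Proof of Proposition 1

The form $\sum_ib_i$ is positive definite, so the feasible set is compact and locally uniformly bounded. With continuity of $J$ and $\mathbf t$, this gives attainment and upper semicontinuity. Monotonicity holds because $q$ and $\mathbf t$ are nondecreasing in $m$. By Cauchy–Schwarz, $c^2\le J_{\max}\,\mathbf g^T\mathbf W\boldsymbol\Sigma_\epsilon\mathbf W^T\mathbf g\le J_{\max}\,q$.

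Next, $J(\mathbf W,m)=\max_x\{2c(x\mathbf W)-q(x\mathbf W,m)-\nu x^2\}$. Substituting $\mathbf U=x\mathbf W$ and $w=x^2$ gives

$$J^*(m,\mathbf e)=\max\{2c(\mathbf U)-q(\mathbf U,m)-\nu w:\ w\ge0,\ t_i(\mathbf U,m)\le we_i\ \forall i\}.$$

The objective is concave. The constraints are rotated second-order cones, jointly convex in $(\mathbf U,w,\mathbf e)$. Hence $J^*$ is concave in $\mathbf e$.

For the last claim, use a small multiple of $\mathbf W_0/\sqrt{1+m}$, where $c(\mathbf W_0)\ne0$. ∎

## Appendix B: Two Lemmas

An event is *overwhelming* if its complement has probability $O(\sigma^D)$ for every $D$. Following [13], we write $X\prec Y$ or $X=O_\prec(Y)$ for scalars if $\{|X|\le\sigma^{-\omega}Y\}$ is overwhelming for every $\omega>0$.

All estimates are uniform in the slot index once it exceeds a power of $1/\sigma$. Earlier slots do not affect long-run averages. By a union bound, the estimates hold simultaneously over windows of length polynomial in $1/\sigma$. Our estimators have moments polynomial in $1/\sigma$, so complements of overwhelming events contribute $o(\sigma)$ to the error.

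We use three standard facts.

- **(F1)** Under (S1), $\theta_k,T_{k,i},H_{k,i},y_k\prec1$. Also, $\theta_{k+j}-\theta_k\prec\sigma\sqrt j$.
- **(F2)** Let $\xi_j$ be martingale differences given the whole parameter path, with bounded moments of each order. Let $w_j$ be functions of that path, with deterministic bounds $|w_j|\le\bar w_j$. Then $\sum w_j\xi_j\prec(\sum\bar w_j^2)^{1/2}$, by Burkholder's inequality.
- **(F3)** For Lipschitz $f$ and an interval $I$, $\sum_{j\in I}(f(\theta_j)-\mathbb Ef(Z))\prec\sqrt{|I|}/\sigma$. This is Gaussian concentration, since the covariance matrix of the path has norm at most $4/\sigma^2$.

**Lemma 1.** *Assume (S1). Let $A=\sigma^{-\chi_1}$ and $C_i\ge\sigma^{-\chi_2}$, where $\chi_2>\chi_1\ge0$. Suppose that sensor $i$ discards nothing and that, for a constant $\delta>0$ and intervals $I$ of polynomial length,*

$$\sum_{j\in I}(H_{j,i}-T_{j,i})\ge\delta|I|-O_\prec\big(A+\sqrt{A|I|}\big).$$

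*Then $\{T_{k,i}\le S_{k,i}\}$ is overwhelming.*

**Proof:** The right side is at least $\delta|I|/2-O_\prec(A)$. Iterate $S_{j+1,i}\ge\min\{C_i,S_{j,i}+H_{j,i}-T_{j,i}\}$ over $n=\lceil\sigma^{-\chi_2}\rceil$ slots. This gives $S_{k,i}\ge\min\{C_i,\delta n/2\}-O_\prec(A)$, whereas $T_{k,i}\prec1$. ∎

**Lemma 2.** *Let a uniformly bounded matrix $\mathbf W$ and a gain $\gamma$ be $\mathcal F_k$-measurable, and put $J_k=J(\mathbf W,\theta_k^2)$. Define $\tilde\theta_k=\theta_k$ and, for $j>k$,*

$$\tilde Y_j=\frac{\mathbf g_j^T(\mathbf W\mathbf x_j+\boldsymbol\kappa_j)+\varsigma_j}{c(\mathbf W)},\qquad\tilde\theta_j=(1-\gamma)\tilde\theta_{j-1}+\gamma\tilde Y_j .$$

*Consider an event in $\mathcal F_k$ on which $|\theta_k|,1/J_k\le\sigma^{-1/10}$ and $\gamma=(1+o(1))\sigma\sqrt{J_k}$ uniformly. On this event, for $j-k=o(\sigma^{-2})$,*

$$\mathbb E[(\tilde\theta_j-\theta_j)^2\mid\mathcal F_k]\le(1+o(1))\,\sigma J_k^{-1/2}.$$

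**Proof:** The error $d_j=\tilde\theta_j-\theta_j$ satisfies

$$d_j=(1-\gamma)d_{j-1}+\gamma(\tilde Y_j-\theta_j)-(1-\gamma)\sigma\tau_j+(1-\gamma)(1-\alpha)\theta_{j-1}.$$

The second and third terms are orthogonal martingale differences. Since $\mathbb E[\theta_j^2\mid\mathcal F_k]\le\theta_k^2+o(1)$, the variance of $\tilde Y_j-\theta_j$ given $\mathcal F_k$ is at most $(1+o(1))/J_k$. These two terms therefore contribute a mean square of at most

$$\frac{(1+o(1))\gamma^2/J_k+\sigma^2}{\gamma(2-\gamma)}=(1+o(1))\sigma J_k^{-1/2}.$$

Since $1-\alpha\le\sigma^2$, the last term contributes an $L^2$ norm of at most $\sigma^2(1+|\theta_k|)/\gamma=o(\sqrt\sigma)$. This is negligible because $J_k\le J_{\max}$. ∎

## Appendix C: Proof of Theorem 1

Put $u_k=S_{k,p}/B$ and $\bar u=2/(1-r)$. Let $\varphi(m)=1/(1-r+rm)$, $\varphi_k=\varphi(\theta_k^2)$ and $\lambda_k=a\theta_k^2+b$, so that $\lambda_k\varphi_k=a+b$. Then

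$$H_{k,p}-T_{k,p}-R_{k,p}=a+b-\lambda_ku_k+\xi_k,$$

with $\xi_k$ as in (F2). By (1), outages at other sensors do not affect this battery.

*Step 1: The battery avoids its boundaries.* Take a window of $\lceil\sigma^{-2}\rceil$ slots. Let $u_-$ be half the minimum of $\varphi_j$ over the window, so $1/u_-\prec1$.

The drift $a+b-\lambda_ku_k$ is at least $(a+b)/2$ when $u_k\le u_-$. It is at most $-(a+b)/2$ when $u_k\ge3\bar u/4$. In each of these regions, the nearby truncation in (1) only pushes inward. Sums of $n$ consecutive $\xi_j$ are $O_\prec(\sqrt n)$.

Hence, on an overwhelming event, $u_k$ enters $[u_-,3\bar u/4]$ within $O(B)$ slots and afterwards leaves it by at most $O_\prec(1/B)$. Since $B=o(\sigma^{-2})$, we get $1/u_k\prec1$ for all late slots. Moreover, sensor $p$ can pay and neither truncation is active.

*Step 2: The battery follows $\varphi_k$.* On that event,

$$u_{k+1}=(1-\lambda_k/B)u_k+(\lambda_k/B)\varphi_k+\xi_k/B,\qquad b\le\lambda_k\prec1 .\tag{4}$$

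Unroll (4) over $\lceil\sigma^{-2}\rceil$ slots. The products of the factors $1-\lambda_j/B$ depend only on the parameter path, and are at most $e^{-bn/B}$ at lag $n$. The initial value is therefore negligible, and the weights of the $\varphi_j$ sum to one up to a negligible error. The map $\theta\mapsto\varphi(\theta^2)$ is Lipschitz, so (F1) and (F2) give

$$u_k-\varphi_k\prec\sigma\sqrt B+B^{-1/2}\prec\sigma\sqrt B.\tag{5}$$

Let $\chi_0=(\beta-1)/4$, $n_0=\lceil\sigma^{-1-\chi_0}\rceil$ and $\zeta=\sigma^{1/2+\chi_0}$. Summing the increments in (4) and using (5), we obtain

$$u_{k+j}-u_k\prec n_0\sigma/\sqrt B+\sqrt{n_0}/B\prec\zeta\qquad(j\le n_0).\tag{6}$$

With the plan $\bar{\mathbf W}_{k,j}=\mathbf W_{k+1}$, the sum in (S3) is $O_\prec(\zeta^2/\sigma)=O_\prec(\sigma^{2\chi_0})$. So (S3) holds, and (S1) follows from $u_k\le\bar u$.

*Step 3: The other sensors can pay.* The function $f_i(\theta)=\varphi(\theta^2)t_i(\mathbf W^\circ,\theta^2)$ is Lipschitz, and is zero for an inactive sensor. For an active sensor,

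$$\mathbb Ef_i(Z)=t_i(\mathbf W^\circ,1)\big(1+(r_i-r)\,\mathbb E[(Z^2-1)\varphi(Z^2)]\big)\le t_i(\mathbf W^\circ,1),\tag{7}$$

because $r_i\ge r$ and $\varphi$ is decreasing. By (5), (F2) and (F3), for $i\ne p$,

$$\sum_{j\in I}(H_{j,i}-T_{j,i})=|I|(\mu_i-\mathbb Ef_i(Z))+O_\prec\big(|I|\sigma\sqrt B+\sqrt{|I|}/\sigma\big).$$

Here $\mu_i-\mathbb Ef_i(Z)>0$, and $\sigma\sqrt B$ is a positive power of $\sigma$. Lemma 1 with $A=\sigma^{-2}$ shows that the absence of an outage is overwhelming. This proves (S2), and lets us compute with outputs unaffected by outages.

*Step 4: The virtual battery is accurate.* Write $Y_k=X_k+n_k$, where $X_k=\sqrt{u_k}\theta_k$ and $n_k$ is as in (F2). By (4), $u_k$ obeys the update in step 3 of Algorithm 1 with $X_k^2$ in place of $Y_kY_{k-1}$, plus $\xi_k/B$. Moreover,

$$Y_kY_{k-1}-X_k^2=n_kY_{k-1}+X_{k-1}n_{k-1}+(X_k-X_{k-1})(n_{k-1}-X_k).$$

Each of the first two terms is a martingale difference sequence. The third is $O_\prec(\sigma)$. The difference $\hat u_k-u_k$ contracts by $1-b/B$ per slot, and its inputs are divided by $B$. Hence

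$$\hat u_k-u_k\prec B^{-1/2}+\sigma\prec\zeta .\tag{8}$$

The same bound holds for $v_k-u_k$. By (5), $\hat m_k-\theta_k^2\prec\sigma\sqrt B+\zeta$.

*Step 5: The tracking error.* Define $\tilde\theta_j$ as in Lemma 2, with $\mathbf W=\mathbf W_{k+1}$ and $\gamma=\gamma_{k+1}$. Its hypotheses hold on an overwhelming event. For $k<j\le k+n_0$, (6) and (8) give $\gamma_j/\gamma-1\prec\zeta$ and $Y_j/\sqrt{v_j}-\tilde Y_j\prec\zeta$. Therefore

$$\hat\theta_j-\tilde\theta_j=(1-\gamma_j)(\hat\theta_{j-1}-\tilde\theta_{j-1})+\gamma_jO_\prec(\zeta).$$

On an overwhelming event these $n_0$ gains sum to at least $\sigma^{-\chi_0/2}$, so the initial difference is forgotten. Thus $\hat\theta_{k+n_0}-\tilde\theta_{k+n_0}\prec\zeta$, which is smaller than $\sqrt\sigma$ by a power of $\sigma$. Lemma 2 and (5) now yield

$$\mathcal E\le(1+o(1))\,\sigma\,\mathbb E\,J\big(\sqrt{\varphi(Z^2)}\,\mathbf W^\circ,Z^2\big)^{-1/2}.$$

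This is the first inequality in (3). The expression under the root in (3) is affine in $Z^2$ with positive slope, so strict concavity gives the second.

Scaling $\mathbf W^*$ does not change $r$, so the claim for $(1-\eta)\mathbf W^*$ follows by continuity. Finally, (7) shows that $\mathbf e(m)=\varphi(m)\mathbf t(\mathbf W^*,m)$ is feasible for $D_{\rm avg}$. Its cost is at most the middle expression in (3) at $\mathbf W^*$. Hence $D_{\rm avg}<D_{\rm off}$. ∎

## Appendix D: Proof of Theorem 2

Fix $K\ge2$, and let $\ell=\lceil1/\sigma\rceil$ and $L=K\ell$. By projection, we may assume that the plan obeys the bound in (S1). Define

$$\bar{\mathbf e}_k=\frac1{L-\ell}\sum_{j=\ell+1}^{L}\mathbf t(\bar{\mathbf W}_{k,j},\theta_k^2).$$

*Step 1: The planned system.* Suppose that slots $k+1,\dots,k+L$ follow the plan without outages. Given $\mathcal F_k^+$, this is a linear Gaussian system with $\theta_k$ known. Its filtering variances $P_j=1/I_j$ satisfy

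$$I_j=G(I_{j-1})+J(\bar{\mathbf W}_{k,j},\theta_k^2),\qquad G(I)=\frac{I}{\alpha^2+\sigma^2I},\qquad I_0=\infty .$$

Since $0\le G'\le1$ on $[1,\infty)$,

$$(1-\alpha^{2j})^{-1}\le I_j\le(1-\alpha^{2j})^{-1}+jJ_{\max}.$$

So $\sigma I_\ell\le2+2J_{\max}$. For $\ell\le j\le L$ we also have $\sigma I_j=O_K(1)$, and hence

$$I_j-G(I_j)=\frac{\sigma^2I_j(I_j-1)}{\alpha^2+\sigma^2I_j}=(\sigma I_j)^2+O_K(\sigma).$$

Sum this over $\ell\le j<L$, telescope, and use the concavity of $J^*$. For small $\sigma$, the average of $(\sigma I_j)^2$ is at most $J^*(\theta_k^2,\bar{\mathbf e}_k)+c_0/K$, where $c_0$ does not depend on $K$. Jensen's inequality gives

$$\frac1{L-\ell}\sum_{j=\ell}^{L-1}\frac{P_j}{\sigma}\ge\big(J^*(\theta_k^2,\bar{\mathbf e}_k)+c_0/K\big)^{-1/2}.\tag{9}$$

*Step 2: The actual system.* Condition on everything except the FC noise in these $L$ slots. The actual and planned output vectors are then Gaussian with covariance $\sigma_\varsigma^2\mathbf I$. Without an outage, their means differ by $d_j=\mathbf g^T(\mathbf W_{k+j}-\bar{\mathbf W}_{k,j})\mathbf x_{k+j}$. Their total variation distance is then at most $(\sum d_j^2)^{1/2}/\sigma_\varsigma$. Moreover,

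$$\mathbb E[d_j^2\mid\mathcal F^+_{k+j-1}]=O(1+\theta_{k+j-1}^2)\,\|\mathbf W_{k+j}-\bar{\mathbf W}_{k,j}\|^2,$$

and $\max_{j\le L}|\theta_{k+j}|$ is bounded in probability. Lenglart's inequality states that, for $x,x'>0$,

$$\mathbb P\Big(\sum d_j^2>x\Big)\le\frac{x'}{x}+\mathbb P\Big(\sum\mathbb E[d_j^2\mid\mathcal F_{k+j-1}^+]>x'\Big).$$

Let $\mathrm{TV}_k$ be the total variation distance between the two joint laws of parameter and outputs. By (S2) and (S3), $\langle\mathrm{TV}_k\rangle\to0$.

Use the truncated loss $\min\{(\hat\theta-\theta)^2/\sigma,A\}$. For a Gaussian posterior, the mean minimizes this symmetric loss. Also $P_j/\sigma\le2K$. In the planned system, every estimator therefore has expected loss at least $\mathbb EP_j/\sigma-\mathbb E(2KZ^2-A)^+$. Passing to the actual system loses at most $A\,\mathrm{TV}_k$. Average over $j$ and $k$, let $\sigma\to0$, and then let $A\to\infty$. By (9),

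$$\mathcal E/\sigma\ge\big\langle\mathbb E(J^*(\theta_k^2,\bar{\mathbf e}_k)+c_0/K)^{-1/2}\big\rangle-o(1).\tag{10}$$

*Step 3: Energy balance.* We claim that

$$\big\langle\mathbb E[f(\theta_k^2)(\bar e_{k,i}-\mu_i)]\big\rangle\le o(1)\tag{11}$$

for $f=1$. If $C_i=o(\sigma^{-2})$, we claim it for every bounded Lipschitz $f\ge0$.

Over any interval, the costs of the slots without outage total at most the initial charge plus the harvest. The costs of outage slots have long-run mean $o(1)$, by (S1), (S2) and Cauchy–Schwarz. For $f=1$, apply this to the whole horizon. This gives (11) with $t_i(\mathbf W_k,\theta_k^2)$ in place of $\bar e_{k,i}$.

For general $f$, use intervals of length $n$ with $C_i=o(n)$ and $n=o(\sigma^{-2})$. Multiply the balance by the value of $f$ just before the interval, and take expectations. Since $\mathbb E(\theta_{k+j}^2-\theta_k^2)^2=O(\sigma^2j)$, moving the argument of $f$ to the current slot costs $o(1)$.

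In both cases, average over the slots that define $\bar{\mathbf e}_k$. Replacing $\theta_{k+j}$ by $\theta_k$ and $\mathbf W_{k+j}$ by its plan costs $o(1)$, by (S1) and (S3). This proves (11).

*Step 4: The limit.* Consider the law of $(\theta_k^2,\bar{\mathbf e}_k)$ with $k$ uniform on $\{1,\dots,n\}$. Its first marginal is the law of $Z^2$, and $\|\bar{\mathbf e}_k\|=O(1+\theta_k^2)$ uniformly. These laws are thus tight and uniformly integrable.

Take weak limit points as $n\to\infty$, then as $\sigma\to0$ along a sequence attaining $\liminf\mathcal E/\sigma$, and then as $K\to\infty$. Call the limit $(m,\bar{\mathbf e})$, and let $\mathbf e(m)=\mathbb E[\bar{\mathbf e}\mid m]$.

For $\eta>0$, the function $(J^*+\eta)^{-1/2}$ is bounded and lower semicontinuous. Applying this to (10) and letting $\eta\downarrow0$ gives

$$\liminf\mathcal E/\sigma\ge\mathbb EV(m,\bar{\mathbf e})\ge\mathbb EV(m,\mathbf e(m)).$$

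By (11), $\mathbb E\,\mathbf e(m)\le\boldsymbol\mu$ always. With small batteries, $\mathbf e(m)\le\boldsymbol\mu$ almost surely. This proves parts 1 and 2.

For part 3, take the policy itself as the plan, and define $\bar{\mathbf e}_k$ with $1$ in place of $\theta_k^2$. As $J$ does not depend on $m$, (10) holds with $J^*(1,\bar{\mathbf e}_k)$. By independence, $\mathbb E\,\mathbf t(\mathbf W_k,\theta_k^2)=\mathbb E\,\mathbf t(\mathbf W_k,1)$, so (11) holds for $f=1$. Step 4 then gives $V(1,\boldsymbol\mu)$. ∎

## Appendix E: Proof of Theorem 3

We may assume $\chi,\delta<1$. Let $D$ be the constant to be approached. It suffices to achieve $D+O(\delta)$.

*Step 1: A table of matrices.* For part 2, let $\mathbf e\equiv\boldsymbol\mu$. For part 1, take an allocation within $\delta$ of the infimum and replace it by $(1-\delta)\mathbf e+\delta\boldsymbol\mu$. Then set it equal to $\delta\boldsymbol\mu$ beyond a large threshold. By Proposition 1, $\mathbb EV(Z^2,\mathbf e(Z^2))\le D+O(\delta)$ in both cases.

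Divide $[0,\infty)$ into cells $\mathcal I_j=[j\Delta,(j+1)\Delta)$, and let $\mathbf e_j=\mathbb E[\mathbf e(Z^2)\mid Z^2\in\mathcal I_j]$. These vectors take finitely many values, all at least $\delta\boldsymbol\mu$. Monotonicity and convexity give

$$\sum_j\mathbb P(Z^2\in\mathcal I_j)\,V(j\Delta,\mathbf e_j)\le D+O(\delta).\tag{12}$$

Let $\mathbf W^{(j)}$ be $1-\delta$ times a maximizer for $J^*(j\Delta,\mathbf e_j)$, with $c(\mathbf W^{(j)})>0$. These matrices are uniformly bounded, and $1/c(\mathbf W^{(j)})=O(\sqrt{1+j\Delta})$.

Choose a constant $A_0$ with $\boldsymbol\Lambda_h\preceq A_0\boldsymbol\Sigma_\epsilon$. Increasing $m$ by $2\Delta$ multiplies $q$ and $\mathbf t$ by at most $1+2A_0\Delta$. Fix $\Delta$ so that this factor is at most $1/(1-\delta)$. Then, for $m\le(j+2)\Delta$,

$$\mathbf t(\mathbf W^{(j)},m)\le(1-\delta)\mathbf e_j,\qquad J(\mathbf W^{(j)},m)^{-1/2}\le(1-\delta)^{-3/2}V(j\Delta,\mathbf e_j).\tag{13}$$

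*Step 2: The policy.* Use blocks of $L=\lceil\sigma^{-2+\chi/4}\rceil$ slots, and let $\ell=\lceil\sigma^{-\chi/2}\rceil$. Let $\theta_*$ be the parameter at the start of a block. Within the block, $\theta_k-\theta_*\prec\sigma^{\chi/8}$.

The first $\ell$ slots use a fixed $\mathbf W_0$ with $c(\mathbf W_0)\neq0$. A sensor $p$ with $h_p\ne0$ averages $(x_{k,p}^2-[\boldsymbol\Sigma_\epsilon]_{pp})/[\boldsymbol\Lambda_h]_{pp}$ over these slots. Let $\hat m$ be the positive part of the average. By (F1) and (F2), $\hat m-\theta_*^2\prec\ell^{-1/2}$.

The rest of the block uses $(-1)^j\mathbf W^{(j)}$, where $j=\lfloor\hat m/\Delta\rfloor$. The matrix changes at most twice per block and $\sigma L\to\infty$. So (S1) and (S3) hold.

*Step 3: Energy.* In an interval $I$, the slots using $\mathbf W_0$ cost $O_\prec(\ell+\ell|I|/L)$, and $\ell/L$ is polynomially small. In the other slots, (13) applies on an overwhelming event.

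In part 2, these slots have $t_i\le(1-\delta)\mu_i$. By (F2), Lemma 1 applies with $A=\sigma^{-\chi/2}$.

In part 1, the step function defined by the $\mathbf e_j$ has finitely many jumps. Hence there are $\Delta'>0$ and Lipschitz functions $f_i$ with $\mathbb Ef_i(Z)\le(1+\delta)\mu_i$, such that $f_i(\theta)\ge e_{j,i}$ whenever $\theta^2$ is within $\Delta'$ of $\mathcal I_j$. Then $t_i\le(1-\delta)f_i(\theta_k)$ on an overwhelming event. By (F2) and (F3), Lemma 1 applies with $A=\sigma^{-2}$.

In both cases the absence of an outage is overwhelming, and (S2) follows.

*Step 4: The FC identifies the matrix.* Let $\bar\theta$ be the average of $y_k/c(\mathbf W_0)$ over the first $\ell$ slots, so $\bar\theta-\theta_*\prec\ell^{-1/2}$. Let $j'$ be the integer nearest to $\bar\theta^2/\Delta$. On an overwhelming event, $j\in\{j'-1,j'\}$. If $j'=0$, then $j=0$.

Otherwise $\bar\theta^2\ge\Delta/2$. The average of the next $\ell$ outputs is $(-1)^jc(\mathbf W^{(j)})\bar\theta+O_\prec(\ell^{-1/2})$. Its sign reveals the parity of $j$, and hence $j$.

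*Step 5: The tracking error.* The FC outputs zero in the first $2\ell$ slots, at an expected total cost of $2\ell=o(\sigma L)$. It then runs the recursion of Lemma 2 with $\gamma=\sigma J(\mathbf W^{(j)},\bar\theta^2)^{1/2}$, started from $\bar\theta$. The inexact start adds a geometrically decaying error. Its squares sum to $O_\prec(1/(\sigma\ell))$, which is smaller than $\sigma L$ by a power of $\sigma$.

With probability tending to one, $j$ is the cell of $\theta_*^2$. On an overwhelming event, $V(j\Delta,\mathbf e_j)=O(1+|\theta_*|)$. Lemma 2, (12) and (13) therefore give $\limsup\mathcal E/\sigma\le(1-\delta)^{-3/2}(D+O(\delta))$. ∎

## Appendix F: Proof of Theorem 4

*Step 1: A bound on $J^*$.* Optimizing over the scale of the matrix gives

$$D_{\rm off}^2=\min_{c(\mathbf U)=1}\ \max_{\boldsymbol\lambda\ge0,\ \boldsymbol\lambda^T\boldsymbol\mu=1}\big\{q(\mathbf U)+\nu\boldsymbol\lambda^T\mathbf t(\mathbf U,1)\big\}.$$

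The objective is convex in $\mathbf U$ and linear in $\boldsymbol\lambda$, which ranges over a compact convex set. By the minimax theorem, some such $\boldsymbol\lambda$ satisfies $D_{\rm off}^2c^2\le Q_0+Q_1+Q_2$ at every matrix, where

$$Q_0=q,\qquad Q_1=\nu\sum_i\lambda_ib_i,\qquad Q_2=\nu\sum_i\lambda_ia_i .$$

Write $Q_l(\mathbf U)=\|L_l\mathbf U\|^2$ with linear maps $L_l$. The functional $(L_0\mathbf U,L_1\mathbf U,L_2\mathbf U)\mapsto D_{\rm off}c(\mathbf U)$ is well defined and has norm at most one. Representing it by a vector gives $p_0,p_1,p_2\ge0$ with sum one, such that $D_{\rm off}|c|\le\sum_l\sqrt{p_lQ_l}$.

If $\mathbf t(\mathbf W,m)\le\mathbf e$, then $Q_1+mQ_2\le\nu\boldsymbol\lambda^T\mathbf e$. Two applications of Cauchy–Schwarz give, for $m>0$,

$$D_{\rm off}^2\,J^*(m,\mathbf e)\le p_0+(p_1+p_2/m)\,\boldsymbol\lambda^T\mathbf e .\tag{14}$$

*Step 2: The two inequalities.* For $\mathbf e=\boldsymbol\mu$, the right side of (14) is $1/\psi_{p_2}(m)$. This proves $D_{\rm loc}\ge\rho_{\rm loc}D_{\rm off}$.

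For a general feasible allocation, choose $s\in[0,1]$ with $p_2=s(1-p_0)$. Put $\psi=\psi_s(Z^2)$ and $X=D_{\rm off}^2J^*(Z^2,\mathbf e(Z^2))$. By (14),

$$X\psi\le p_0\psi+(1-p_0)\boldsymbol\lambda^T\mathbf e(Z^2).$$

Since $\psi_s$ is concave with $\psi_s(1)=1$, we get $\mathbb E[X\psi]\le1$. We now use Hölder's inequality as in the cube-root law of quantization [14]:

$$\mathbb E\psi^{1/3}\le(\mathbb E[X\psi])^{1/3}(\mathbb EX^{-1/2})^{2/3}.$$

Thus $\mathbb EX^{-1/2}\ge\rho_{\rm avg}$, which proves the second inequality.

*Step 3: Sharpness of $\rho_{\rm loc}$.* Take $N=M=2$, unit gains, no links, $\sigma_\kappa=0$ and $\sigma_\varsigma=1$. With weights $w_i$ and independent measurement noises of variances $n_i$,

$$J=\frac{(w_1+w_2)^2}{1+n_1w_1^2+n_2w_2^2},\qquad t_i=w_i^2(m+n_i).$$

For $0<s<1$, choose $(n_1,n_2)=(\omega,1/(1-s))$ and $\boldsymbol\mu=(s,1/\omega)$. As $\omega\downarrow0$, $J^*(m,\boldsymbol\mu)$ increases to $s/m+1-s$. Hence $D_{\rm off}\to1$, and dominated convergence gives $D_{\rm loc}\to\mathbb E[\psi_s(Z^2)^{1/2}]$. Now take the infimum over $s$.

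*Step 4: Sharpness of $\rho_{\rm avg}$.* Let $F(s)=\mathbb E[\psi_s(Z^2)^{1/3}]$. We have $F(0)=1>F(1)$ and $F'(1^-)=(\mathbb E|Z|^{8/3}-\mathbb E|Z|^{2/3})/3>0$. So $F$ has an interior minimizer $s$. The equation $F'(s)=0$ and the identity $1/\psi=s/Z^2+1-s$ give

$$\mathbb E[\psi^{4/3}/Z^2]=\mathbb E\psi^{4/3}=F(s).\tag{15}$$

In the network of Step 3, choose $(n_1,n_2)=(\omega,1/\omega)$ and $\boldsymbol\mu=(\omega^2s^2,\ \omega(1-s)^2)$. Offline feasibility forces $|w_1|\le\omega s$ and $|w_2|\le\omega(1-s)$. Hence $D_{\rm off}\ge1/\omega$.

For a constant $\Gamma>0$, consider the weights

$$w_1(m)=\omega\min\Big\{\Gamma,\frac{s\,\psi_s(m)^{2/3}}{m\sqrt{F(s)}}\Big\},\qquad w_2(m)=\omega\,\frac{(1-s)\,\psi_s(m)^{2/3}}{\sqrt{F(s)}} .$$

By (15), they meet the average budgets after scaling by $1-O_\Gamma(\omega)$. The denominator of $J$ is $1+O_\Gamma(\omega)$. Without the cap $\Gamma$, we would have $w_1+w_2=\omega\psi_s^{-1/3}/\sqrt{F(s)}$. Letting $\omega\to0$ and then $\Gamma\to\infty$ gives

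$$\limsup_{\omega\to0}\frac{D_{\rm avg}}{D_{\rm off}}\le F(s)^{3/2}=\rho_{\rm avg}.\qquad∎$$

## References

[1] S. Zhang, S. Liu, V. Sharma, and P. K. Varshney, "Optimal sensor collaboration for parameter tracking using energy harvesting sensors," arXiv:1803.01885, 2018.

[2] S. Kar and P. K. Varshney, "Linear coherent estimation with spatial collaboration," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[3] A. S. Leong, S. Dey, and J. S. Evans, "Asymptotics and power allocation for state estimation over fading channels," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 47, no. 1, 2011.

[4] F. Jiang, J. Chen, and A. L. Swindlehurst, "Optimal power allocation for parameter tracking in a distributed amplify-and-forward sensor network," *IEEE Trans. Signal Process.*, vol. 62, no. 9, 2014.

[5] V. Sharma, U. Mukherji, V. Joseph, and S. Gupta, "Optimal energy management policies for energy harvesting sensor nodes," *IEEE Trans. Wireless Commun.*, vol. 9, no. 4, 2010.

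[6] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[7] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353, 2015.

[8] A. Özçelikkale, T. McKelvey, and M. Viberg, "Transmission strategies for remote estimation with an energy harvesting sensor," arXiv:1610.02670, 2016.

[9] R. C. Mathes and S. B. Wright, "The compandor—an aid against static in radio telephony," *Bell Syst. Tech. J.*, vol. 13, 1934.

[10] N. S. Jayant, "Adaptive quantization with a one-word memory," *Bell Syst. Tech. J.*, vol. 52, 1973.

[11] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[12] Y. Kochman and R. Zamir, "Analog matching of colored sources to colored channels," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

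[13] L. Erdős, A. Knowles, and H.-T. Yau, "Averaging fluctuations in resolvents of random band matrices," *Ann. Henri Poincaré*, vol. 14, 2013.

[14] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.
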